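# FLOW-BALANCED DECODING: CAUSAL COUPLING ATTAINS THE COVERAGE CEILING FOR GAUSSIAN SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of $K$ exact samples hits a target of mass $s$ with probability at most $\min\{1,Ks\}$. If every sample must keep its next-token law after the partial batch is inspected, this ceiling can be out of reach even for a single prefix. We prove that it is attained exactly when the target is a threshold on a score whose increments are conditionally Gaussian with deterministic variances. This holds for every $K$, every threshold, and any number of inspections. The coupling comes from a stochastic flow on the circle in which every arc length evolves as the success probability of a Brownian motion.

For independent, identically distributed token scores with a finite fourth moment, we characterize when the loss vanishes on long sequences. Symmetric unimodal laws qualify and discrete laws do not. For nondegenerate additive rewards on ergodic finite-state decoders, the loss at fixed $K$ tends to zero as the inspection interval grows, uniformly in length. We also obtain two exact solutions outside decoding: the optimal error probabilities of the continuous-time complex Gaussian channel with feedback under a hard energy or peak-power constraint, and the minimax regret for any number of unit-volatility Brownian experts.

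## 1 INTRODUCTION

Correlating $K$ samples from a decoder can raise the chance that one succeeds, up to the union bound $\min\{1,Ks\}$ (Vilnis et al., 2023; Li et al., 2026). For batches that are inspected during generation, Anonymous (2026) imposed a stronger contract: each lane must have the correct next-token law given the past of *all* lanes. That work found the optimal coupling for prefix targets. It also identified a *causal price*, the shortfall from the ceiling, which cannot decrease when more rounds are exposed. In its eight-round example, the price consumes more than half of the possible gain over independent sampling. Unions of many prefixes and long outputs were left open.

This paper addresses the following question: *when success depends on a score accumulated over the whole sequence, how much of the coverage ceiling survives inspection?* Such a target is a union of many prefixes. Once the lanes have separated, balancing within a common prefix does nothing for it.

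For Gaussian score increments with deterministic variances, the whole ceiling survives. In the simplest case, $K$ standard Brownian motions can be coupled in one filtration so that *exactly one* ends in the top $1/K$ quantile. The construction, *flow-balanced decoding* (FBD), gives more. It reproduces the joint law of the success indicators of any randomly shifted lattice, although no lane's future can be predicted from the batch.

We then examine the Gaussian assumption. A transfer bound applies to every finite decoder and reward, with an error measuring how far the reward increments are from Gaussian. For independent and identically distributed (IID) scores with a finite fourth moment, a condition on three copies of one score is necessary and sufficient for the price to vanish asymptotically.

Lanes can also be read as messages or as experts. On the continuous-time complex Gaussian channel with noiseless feedback and a hard energy budget $\mathcal E$, the least error probability for $K$ equiprobable messages is exactly $\Phi(\Phi^{-1}(1-1/K)-\sqrt{\mathcal E})$. Constant-power signals attain it. For $K$ unit-volatility Brownian experts over unit time, the minimax regret is exactly $K\varphi(\Phi^{-1}(1/K))$. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. To our knowledge, both values were known only for $K=2$.

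## 2 THE CONTRACT AND THE FLOW CONSTRUCTION

**Decoder and public information.** A decoder extends a prefix $v$ according to a kernel $q_v$ for $T$ rounds. Tokens may take values in any standard Borel space. There are $K$ lanes, with prefixes $V_j^r$ after round $j$. The public history $\mathcal F_j$ includes all of these prefixes.

**Definition 1** (Anonymous, 2026)**.** *A coupling is* round-causal *if, for every $j$ and $r$, the conditional law of $V_{j+1}^r$ given $\mathcal F_j$ is $q_{V_j^r}$.*

All lanes advance in every round. For a reward $R$ and threshold $a$, let $s=\mathbb P(R>a)$, and let $N$ count the lanes with $R^r>a$. The price of a coupling is $\min\{1,Ks\}-\mathbb P(N>0)$.

Write $\mathrm{Adj}(x)$ for the law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. It is the smallest integer-valued law of mean $x$ in convex order, by Jensen's inequality for piecewise-linear interpolants.

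**Definition 2.** *A* Gaussian-score decoder *has reward $R=D_1+\dots+D_T$, where $D_j$ is a function of $V_j$ and has conditional law $\mathcal N(0,\sigma_j^2)$ given $V_{j-1}$. The numbers $\sigma_j>0$ are deterministic, with $\sum_j\sigma_j^2=1$. The kernels are otherwise arbitrary.*

**Reduction to Brownian motions.** A *Brownian coupling* consists of continuous martingales $B^1,\dots,B^K$ on $[0,1]$ in a common filtration, with $B_0^r=0$ and $\langle B^r\rangle_t=t$. By Lévy's theorem, each future increment of each $B^r$ is Gaussian and independent of the joint past.

Set $t_j=\sum_{i\le j}\sigma_i^2$. Give lane $r$ the increment $D_j^r=B^r_{t_j}-B^r_{t_{j-1}}$, and use fresh randomness to draw its token conditionally on that increment. This is a round-causal coupling of the Gaussian-score decoder, with $R^r=B_1^r$.

**Why correlations must adapt.** With constant correlations, $(B_1^1,\dots,B_1^K)$ is a centered Gaussian vector. It has positive mass near the origin, so it cannot guarantee a hit above a positive threshold.

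The quantity to control is a lane's conditional success probability. Itô's formula gives

$$U_t=\Phi\!\left(\frac{B_t-a}{\sqrt{1-t}}\right),\qquad dU_t=\frac{I(U_t)}{\sqrt{1-t}}\,dB_t,\qquad I(u)=\varphi(\Phi^{-1}(u)). \tag{1}$$

The function $I$ is the Gaussian isoperimetric profile. Set $I(0)=I(1)=0$ and extend it to an even, 1-periodic function on $\mathbb R$.

The contract fixes the size of each lane's fluctuation in Eq. (1) and leaves only the correlations free. The next lemma shows that these prescribed sizes can always be fitted together.

**Lemma 1.**

*(a) The function $\Gamma(x)=\frac1{4\sqrt3\,\pi}-\frac12I(x)^2$ is positive definite: every matrix $(\Gamma(x_i-x_k))_{i,k}$ is positive semidefinite.*

*(b) If $u_1,\dots,u_K\in(0,1)$ have an integer sum, then $I(u_r)\le\sum_{k\ne r}I(u_k)$ for every $r$. The inequalities are strict when $K\ge3$.*

**Flow-balanced decoding.** Assign each lane an arc of the circle $\mathbb R/\mathbb Z$ whose length is its success probability. Move the endpoints $\Theta_i$ of all arcs as continuous martingales with

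$$d\langle\Theta_i,\Theta_k\rangle_\tau=\Gamma(\Theta_i-\Theta_k)\,d\tau,\qquad \tau=-\log(1-t). \tag{2}$$

Take $U_t^r$ to be the current length of arc $r$, and recover $B_t^r$ by inverting Eq. (1).

## 3 OPTIMAL OCCUPANCY FOR GAUSSIAN SCORES

**Theorem 1** (Causal realization of a shifted lattice)**.** *Let $J_1,\dots,J_K$ be half-open arcs of $\mathbb R/\mathbb Z$ with lengths $s_r\in(0,1)$, and let $S$ be uniform on the circle. FBD defines a Brownian coupling such that*

$$\big(\mathbf 1\{B_1^r>\Phi^{-1}(1-s_r)\}\big)_{r\le K}\ \overset{d}{=}\ \big(\mathbf 1\{S\in J_r\}\big)_{r\le K}. \tag{3}$$

**Why the flow works.** By Eq. (2), the length $L$ of any arc has quadratic variation $I(L)^2d\tau$. This agrees with Eq. (1), so every arc encodes a standard Brownian motion, and its length converges to zero or one.

The gaps between neighboring endpoints are arcs too, and their lengths sum to one. Exactly one gap therefore grows to fill the circle. Each gap does so with probability equal to its initial length. The surviving gap plays the role of the lattice shift $S$, but it is determined only at the end, so inspection cannot leak it.

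**Corollary 1** (No causal price)**.** *Fix a Gaussian-score decoder with any number of rounds, and let $K\ge2$.*

*(i) Give the lanes arbitrary finite thresholds, with success probabilities $s_r$. There is a round-causal coupling under which, for all $i\le k$, the number of successes among lanes $i,\dots,k$ has law $\mathrm{Adj}(s_i+\dots+s_k)$. Each of these counts is minimal in convex order among all couplings with correct endpoint marginals.*

*(ii) A single round-causal coupling, which uses no target threshold, satisfies*

$$\mathbb P\big(\max_rR^r>a\big)=\min\{1,K\,\mathbb P(R>a)\}\ \text{ for all }a,\qquad \mathbb E\max_rR^r=K\,I(1/K). \tag{4}$$

For $K=8$ and $s=1/8$, FBD succeeds with probability one, against $0.656$ for IID sampling. The expected best score rises from $1.424$ to $1.647$. With a common threshold, part (i) attains the pass@$k$ ceiling for every $k\le K$ in one run.

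Part (i) also applies after selection. Conditional on an inspected history, the retained lanes have Gaussian remaining scores and lane-specific thresholds. Restarting FBD makes their success count optimal among all couplings of the continuations.

**Arcs cannot be replaced by arbitrary events.** Causality still restricts the joint law of the successes.

**Proposition 1.** *There is a law on $\{0,1\}^7$ that is not the law of the threshold indicators of any Brownian coupling.*

## 4 BEYOND GAUSSIAN SCORES

**Arbitrary decoders and rewards.** Take any finite decoder and any centered reward $R$, and put $D_j=\mathbb E[R\mid V_j]-\mathbb E[R\mid V_{j-1}]$. Choose $\sigma_j>0$ with $\sum_j\sigma_j^2=1$ and define

$$\delta^2=\sum_{j=1}^T\mathbb E\,W_2^2\big(\mathrm{Law}(D_j\mid V_{j-1}),\ \mathcal N(0,\sigma_j^2)\big), \tag{5}$$

where $W_2$ is the quadratic Wasserstein distance.

**Theorem 2** (Transfer)**.** *For each threshold with $0<s<1$, some round-causal coupling has a count law within total variation $3K\delta^{2/3}$ of $\mathrm{Adj}(Ks)$. There is also one round-causal coupling with price at most $3K\delta^{2/3}$ at every threshold.*

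These couplings satisfy the contract exactly. Only their optimality is approximate.

**Corollary 2.** *Suppose a finite-vocabulary decoder depends on its prefix through a finite, irreducible, aperiodic Markov state $X_i$. Let the reward be $\sum_i g(X_i)$, with positive asymptotic variance. If each round reveals $b$ tokens, then after centering and scaling, Theorem 2 holds with $\delta\le\delta_b$. The bound $\delta_b$ does not depend on the number of rounds, and $\delta_b\to0$ as $b\to\infty$.*

**Inspection after every token.** Now let the tokens be IID scores $\xi_j\sim\mu$, with $R=T^{-1/2}\sum_j\xi_j$. A single lane is asymptotically Brownian. However, the correlations available between lanes still depend on $\mu$.

Say that $\mu$ *closes triangles* if, whenever $d_1,d_2,d_3\ge0$ satisfy the triangle inequalities, three variables with law $\mu$ can be coupled so that $d_1\xi^1+d_2\xi^2+d_3\xi^3=0$ almost surely.

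**Theorem 3** (Characterization of vanishing price)**.** *Let $\mu$ have mean zero, variance one, and a finite fourth moment. The following are equivalent.*

*(i) The law $\mu$ closes triangles.*

*(ii) For every fixed $K$ and $a$, there are round-causal couplings for which $N$ converges in law to $\mathrm{Adj}(K\Phi(-a))$ as $T\to\infty$.*

*(iii) For $K=3$ and $a=\Phi^{-1}(2/3)$, the infimal price has lower limit zero as $T\to\infty$.*

*Every symmetric unimodal $\mu$ satisfies these conditions. No asymmetric or purely atomic $\mu$ does.*

Thus one three-lane instance decides whether the price vanishes for all batch sizes and thresholds. For IID scores on a finite vocabulary, that instance has a positive limiting price under token-by-token inspection. Some condition on the inspection interval is therefore needed in Corollary 2.

## 5 EXACT SOLUTIONS IN CODING AND PREDICTION

**The Gaussian channel with feedback.** Consider the complex baseband channel

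$$dY_t=X_t\,dt+dW_t,\qquad 0\le t\le1,$$

where $W$ is a standard Brownian motion in $\mathbb R^2$. For message $r\in\{1,\dots,K\}$, the input $X^r$ is a progressively measurable function of the output. It obeys the hard constraint $\int_0^1|X_t^r|^2dt\le\mathcal E_r$ almost surely. The receiver outputs a list of at most $\ell$ messages.

**Theorem 4** (Exact error region)**.** *Let $1\le\ell<K$, $\mathcal E_r>0$, and $\varepsilon_r\in(0,1)$. A feedback code that misses each transmitted message $r$ with probability at most $\varepsilon_r$ exists if and only if*

$$\sum_{r=1}^K\Phi\big(\Phi^{-1}(1-\varepsilon_r)-\sqrt{\mathcal E_r}\big)\le\ell. \tag{6}$$

*When it exists, it can be chosen with constant power $|X_t^r|^2=\mathcal E_r$.*

Necessity is the usual hypothesis-testing converse. The new assertion is that this converse is met with equality, for every number of messages and every energy. A peak-power limit therefore costs nothing beyond the energy limit it implies.

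The formula in the introduction is the case of equal energies and $\ell=1$. Equal error probabilities minimize the average error, because $s\mapsto\Phi(\Phi^{-1}(s)+\sqrt{\mathcal E})$ is concave.

**Brownian experts.** Let the cumulative gains of $K$ experts be an arbitrary Brownian coupling. A learner chooses a predictable probability vector $p_t$. Its regret is $\max_rB_1^r-\int_0^1p_t\cdot dB_t$.

**Theorem 5** (Exact minimax regret)**.** *For every $K\ge2$, one strategy has regret at most $K\,I(1/K)$ almost surely against every Brownian coupling. Against the coupling of Corollary 1(ii), every strategy has expected regret exactly $K\,I(1/K)$.*

The proof also gives an exact formula for the shortfall of any Brownian coupling from the best-of-$K$ ceiling; see Eq. (9).

## 6 RELATED WORK AND SCOPE

**Relation to prior coupling methods.** The contract and its price are due to Anonymous (2026), whose optimality theorem concerns prefix counts. Without causality, the arc construction is systematic sampling (Madow, 1949), and the extremal law of the maximum is due to Lai & Robbins (1976).

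Antithetic couplings of several Markov processes were developed by Craiu & Meng (2005) and Nüsken & Pavliotis (2019). Farell (2026) uses zero-sum noise to cancel fluctuations of linear ensemble means. Cancelling Gaussian or symmetric unimodal variables under a polygon inequality is known from joint mixability (Wang & Wang, 2016). What is added here is that, for threshold targets, the polygon inequality holds in every state that cancellation can reach.

The martingale in Eq. (1) is familiar from stochastic proofs of Gaussian inequalities (Eldan, 2015). Flows specified by a covariance function go back at least to Harris (1984), and Malliavin (1999) constructed a circle flow of similar regularity. We have not seen the covariance $\Gamma$ used before.

**Relation to coding and prediction.** Conserving the total conditional success probability is a continuous form of Berlekamp's (1964) volume conservation. For Gaussian feedback under a hard energy constraint, Shepp et al. (1969) solved the two-message problem and Pinsker (1968) obtained the optimal error exponent. Polyanskiy et al. (2011) give the equal-energy converse for codes without feedback. They also show that feedback behaves very differently under an *expected* energy constraint.

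Harvey et al. (2024) study correlated Brownian experts and prove the regret bound $\sqrt{2\log K}$. Theorem 5 gives the exact fixed-horizon value in that model. It does not solve the game with bounded gains studied by Gravin et al. (2016).

**Scope and use.** FBD needs running scores, so it is not target-free in the sense of Anonymous (2026). Theorem 2 needs the children of each prefix to be ranked by conditional expected reward. Exact optimality is proved only for Gaussian increments with deterministic variances, and $\delta$ need not be small for a general semantic reward. We report no language-model experiments.

## 7 CONCLUSION

For threshold targets on Gaussian-score decoders, inspection costs no coverage. A flow on the circle realizes the successes of a shifted lattice while preserving every lane's conditional law. For long IID sequences with a finite fourth moment, the price vanishes for all batch sizes and thresholds precisely when the score law closes triangles. The same conservation principle gives exact optima for Gaussian feedback coding under hard constraints and for prediction with Brownian experts.

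## A COMPLETE PROOFS

Lemma 1(a) yields Theorem 1 and Corollary 1, which are then used for Theorems 2 and 5. Lemma 1(b) is the input to Theorems 3 and 4.

### A.1 THE GAUSSIAN PROFILE ON THE CIRCLE

*Proof of Lemma 1.* On $(0,1)$, write $z=\Phi^{-1}(u)$. Then $I'=-z$ and $I''=-1/I$.

(a) Put $h=I^2$. Both $h$ and $h'=-2zI$ vanish at the endpoints, and $h''=2z^2-2$ is integrable. The function $g(u)=z^2$ is convex, because $g'=2z/\varphi(z)$ is increasing.

Fix $k\ge1$ and $p=1/k$. On a period $[x,x+p]\subset[0,1]$ with $x\in p\mathbb Z$, the integral of $g(u)\cos(2\pi ku)$ equals

$$\int_0^{p/4}\cos(2\pi kv)\Big[g(x+v)+g(x+p-v)-g(x+\tfrac p2-v)-g(x+\tfrac p2+v)\Big]dv.$$

The bracket is nonnegative by convexity. Integrating by parts twice now gives

$$h_k:=\int_0^1h(u)\cos(2\pi ku)\,du=-\frac{2}{(2\pi k)^2}\int_0^1g(u)\cos(2\pi ku)\,du\le0,$$

with $h_k=O(k^{-2})$. Since $h$ is even and continuous, its cosine series converges uniformly to it. Its mean is $h_0=\int\varphi^3=1/(2\sqrt3\,\pi)$. Therefore

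$$\Gamma(x)=\tfrac12\big(h_0-h(x)\big)=\sum_{k\ge1}(-h_k)\cos(2\pi kx),$$

which is positive definite.

(b) Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and set $f(y)=I(\min\{y,1/2\})$ for $y\ge0$. Then $I(x)=f(\|x\|)$, the function $f$ is nondecreasing, and $f(y)/y$ is strictly decreasing. Hence

$$I(x+y)\le f(\|x\|+\|y\|)\le I(x)+I(y),$$

with strict inequality in the last step when $x,y\notin\mathbb Z$. An integer sum gives $I(u_r)=I(\sum_{k\ne r}u_k)$, and both claims follow. □

### A.2 THE FLOW AND ITS CONSEQUENCES

**Lemma 2.** *Let $L_\tau$ be a continuous local martingale with $L_0=s\in(0,1)$ and $d\langle L\rangle_\tau=I(L_\tau)^2d\tau$. Then $L$ stays in $(0,1)$. With $t=1-e^{-\tau}$, the process*

$$B_t=\sqrt{1-t}\;\Phi^{-1}(L_\tau)-\Phi^{-1}(s)$$

*extends to a standard Brownian motion on $[0,1]$ in the time-changed filtration. Moreover, $L_\tau\to\mathbf 1\{B_1>\Phi^{-1}(1-s)\}$ almost surely.*

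*Proof.* Before the exit time $\zeta$ from $(0,1)$, set $Z=\Phi^{-1}(L)$ and $W=\int dL/I(L)$, so that $\langle W\rangle_\tau=\tau$. We have $(\Phi^{-1})'=1/I$ and $(\Phi^{-1})''=\Phi^{-1}/I^2$. Itô's formula gives $dZ=dW+\frac12Z\,d\tau$, and thus

$$e^{-\tau/2}Z_\tau-Z_0=\int_0^\tau e^{-v/2}\,dW_v.$$

The right side has quadratic variation $1-e^{-\tau}\le1$, so it has a finite limit as $\tau\uparrow\zeta$. A finite exit time would force $|Z|\to\infty$. Hence $\zeta=\infty$.

The displayed process is $B_t$, and it has quadratic variation $t$. Finally, $L_\tau=\Phi\big((B_t+Z_0)/\sqrt{1-t}\big)$ and $\mathbb P(B_1=-Z_0)=0$, which gives the limit. □

*Proof of Theorem 1.* Let $0\le y_1<\dots<y_n<1$ be the distinct endpoints of the arcs, so $n\ge2$. The matrix $(\Gamma(x_i-x_k))$ is bounded, continuous, and positive semidefinite. Its square root is therefore bounded and continuous.

A stochastic differential equation with bounded continuous coefficients has a weak solution (Karatzas & Shreve, 1991, Theorem 5.4.22). So there are real continuous martingales $\Theta_i$, started at $y_i$, that satisfy Eq. (2).

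Put $\Theta_{n+1}=\Theta_1+1$ and $G_i=\Theta_{i+1}-\Theta_i$. Define $L^r$ as the sum of the gaps $G_i$ that initially make up $J_r$. These gaps are cyclically consecutive. Hence every $G_i$ and every $L^r$ is a difference of two endpoints plus an integer. By periodicity, each such process $L$ satisfies

$$d\langle L\rangle_\tau=\big(2\Gamma(0)-2\Gamma(L)\big)d\tau=I(L)^2d\tau.$$

Apply Lemma 2 to each $L^r$. The time change is deterministic and common to all lanes, so the resulting $B^r$ form a Brownian coupling.

Apply the lemma also to the gaps. They converge to zero or one and sum to one, so exactly one has limit one. They are bounded martingales, so gap $i$ does so with probability $G_i(0)$. Lane $r$ succeeds precisely when that gap lies in $J_r$. This proves Eq. (3). □

*Proof of Corollary 1.* Lay the arcs end to end, wrapping around the circle. By Eq. (3), the count for lanes $i,\dots,k$ is distributed as the number of points of $S+\mathbb Z$ in a half-open interval of length $s_i+\dots+s_k$. This proves (i).

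For (ii), take every $s_r=1/K$ and put $a_K=\Phi^{-1}(1-1/K)$. Exactly one reward exceeds $a_K$. The events $\{R^r>a\}$ are therefore almost surely disjoint when $a\ge a_K$, and their union has probability one when $a\le a_K$. Finally, $\mathbb E\max_rR^r=K\int_{a_K}^\infty z\varphi(z)\,dz=K\,I(1/K)$. □

*Proof of Proposition 1.* On four equiprobable points, take the indicators of the four singletons and of $\{1,2\},\{1,3\},\{1,4\}$. In a Brownian realization, the conditional success probabilities would satisfy $\sum_iU^i=1$ and $U^{1k}=U^1+U^k$. Expanding quadratic variations gives

$$\sum_{k=2}^4\langle U^{1k}\rangle=\sum_{i=1}^4\langle U^i\rangle.$$

By Eq. (1), differentiating at $t=0$ gives $3I(1/2)^2=4I(1/4)^2$. These numbers are approximately $0.477$ and $0.404$, a contradiction. □

### A.3 TRANSFER TO OTHER DECODERS

*Proof of Theorem 2.* The case $K=1$ is trivial. Take a Brownian coupling from Corollary 1 and write $G_j^r=B^r_{t_j}-B^r_{t_{j-1}}$. Order the children of $V_{j-1}^r$ by conditional expected reward. Choose a child by applying the inverse distribution function to $\Phi(G_j^r/\sigma_j)$. This variable is uniform given the joint past, so the coupling is round-causal.

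Conditionally on the past, $D_j^r$ and $G_j^r$ are coupled by quantiles, which attains $W_2$. The differences $D_j^r-G_j^r$ are martingale differences. Therefore $\mathbb E(R^r-B_1^r)^2=\delta^2$.

Let $A=\{R^r>a\}$ and $A'=\{B_1^r>a'\}$, with $a'$ chosen so that both have probability $s$. Then $\mathbb P(A\setminus A')=\mathbb P(A'\setminus A)$. For any $h>0$:

- If $a\ge a'$, the event $A\setminus A'$ requires $B_1^r\in(a'-h,a']$ or $|R^r-B_1^r|\ge h$.
- If $a<a'$, the event $A'\setminus A$ requires $B_1^r\in(a',a'+h)$ or $|R^r-B_1^r|\ge h$.

Taking $h=\delta^{2/3}$ gives

$$\mathbb P(A\triangle A')\le2\left(\frac h{\sqrt{2\pi}}+\frac{\delta^2}{h^2}\right)\le3\delta^{2/3}.$$

A union bound over lanes transfers part (i) or part (ii) of Corollary 1, as required. □

*Proof of Corollary 2.* Center $g$ under the stationary law, and let $v>0$ be its asymptotic variance. By geometric ergodicity, conditional expectations of future sums of $g$ are bounded by a constant $c$, whatever the horizon. Each reward-martingale increment thus differs from the corresponding block sum by at most $2c$.

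Divide the centered reward by $\sqrt{vbT}$ and take $\sigma_j^2=1/T$. Then

$$\delta\le\max_xW_2\Big(\mathrm{Law}_x\big((vb)^{-1/2}\textstyle\sum_{i=1}^bg(X_i)\big),\ \mathcal N(0,1)\Big)+\dfrac{2c}{\sqrt{vb}}.$$

The finite-state central limit theorem holds from every initial state $x$, with convergence of second moments. The right side therefore tends to zero. □

### A.4 THE CHARACTERIZATION FOR IID SCORES

*Proof of Theorem 3.* Write $X_j^r=T^{-1/2}\sum_{i\le j}\xi_i^r$. Under any round-causal coupling, each lane alone is a random walk with step law $\mu$. The implication (ii)$\Rightarrow$(iii) follows from the central limit theorem.

**(i)$\Rightarrow$(ii): the coupling.** Suppose positive weights $d_1,\dots,d_n$ are each at most half their total. Let $i$ be the first index at which the partial sum exceeds half. The groups $\{r<i\}$, $\{i\}$, and $\{r>i\}$ then have weights satisfying the triangle inequalities. Give all lanes in a group the same score. By (i), there is a coupling with $\sum_rd_r\xi^r=0$.

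The set of couplings is weakly compact, and this constraint is closed jointly in the weights and the coupling. The choice can therefore be made measurable in $d$.

If $K\Phi(-a)$ is not an integer, add one auxiliary lane, with a threshold that brings the total Gaussian success probability to $m=\lceil K\Phi(-a)\rceil$. Otherwise put $m=K\Phi(-a)$. There are now $n$ lanes with thresholds $a_r$, and $0<m<n$. Set

$$z_j^r=\frac{X_j^r-a_r}{\sqrt{1-j/T}},\qquad A_j=\sum_r\Phi(z_j^r)-m,$$

so that $A_0=0$. Let $\theta_j$ be the unique solution of $\sum_r\Phi(z_j^r-\theta_j)=m$. By Lemma 1(b), the next scores can be coupled so that

$$\sum_r\varphi(z_j^r-\theta_j)\,\xi_{j+1}^r=0. \tag{7}$$

**(i)$\Rightarrow$(ii): stability.** Fix $\eta\in(0,1)$ and a large $M$. Let $J=\lfloor(1-\eta)T\rfloor$, and let $\kappa$ be the first $j$ with $\max_r|z_j^r|>M$. For $j<\kappa$,

$$|A_j|\ge\varphi(M+1)\min\{1,|\theta_j|\},\qquad|\varphi(z_j^r)-\varphi(z_j^r-\theta_j)|\le\min\{1,|\theta_j|\}.$$

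By Eq. (7), the conditional $L^2$ norm of $\sum_r\varphi(z_j^r)\xi_{j+1}^r$ is then at most $n|A_j|/\varphi(M+1)$.

The function $u_r(t,x)=\Phi((x-a_r)/\sqrt{1-t})$ solves $\partial_tu_r+\frac12\partial_{xx}u_r=0$ and has bounded derivatives for $t\le1-\eta$. Taylor expansion gives, for $j\le J$,

$$A_j=\sum_{i<j}\frac1{\sqrt{T-i}}\sum_r\varphi(z_i^r)\xi_{i+1}^r+\rho_j. \tag{8}$$

A step of lane $r$ with score $\xi$ contributes to $\rho$ the amount

$$\frac{\partial_{xx}u_r}{2T}(\xi^2-1)+O\Big(\frac{\xi^2}T\min\{1,|\xi|/\sqrt T\}+\frac{1+|\xi|}{T^{3/2}}\Big).$$

The first term is a martingale difference with $L^2$ norm $O(1/T)$. The second has $L^2$ norm $o(1/T)$, by the fourth moment and dominated convergence. Hence $\max_{j\le J}\|\rho_{j\wedge\kappa}\|_2\to0$.

Stopping Eq. (8) at $\kappa$ now yields, for a constant $c=c(n,\eta,M)$,

$$\mathbb EA_{j\wedge\kappa}^2\le o(1)+\frac cT\sum_{i<j}\mathbb EA_{i\wedge\kappa}^2.$$

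Gronwall's inequality gives $\mathbb EA_{J\wedge\kappa}^2\to0$. By Kolmogorov's maximal inequality, $\mathbb P(\kappa\le J)\to0$ as $M\to\infty$, uniformly in $T$. Since $A_J$ is bounded, $\mathbb E|A_J|\to0$.

For each lane, the central limit theorem shows that $\mathbb E|\mathbf 1\{X_T^r>a_r\}-\Phi(z_J^r)|$ converges to its Brownian counterpart. That counterpart tends to zero with $\eta$. The coupling does not depend on $\eta$ or $M$, so the total count equals $m$ with probability tending to one. Removing the auxiliary lane, if present, proves (ii).

**(iii)$\Rightarrow$(i): a limiting coupling.** Along a subsequence, choose couplings with $\mathbb P(N>0)\to1$. Since $\mathbb EN\to1$, we have $\mathbb P(N=1)\to1$.

Let $\mathcal C$ be the set of covariance matrices of couplings of three copies of $\mu$. It is convex, and it is compact by tightness and uniform integrability. Put

$$Q_j=\frac1T\sum_{i\le j}\mathbb E[\xi_i\xi_i^\top\mid\mathcal F_{i-1}],$$

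and interpolate $X$ and $Q$ linearly on $[0,1]$. Each coordinate of $X$ is tight by Donsker's theorem, and $Q$ is uniformly Lipschitz. Pass to a weak limit $(B,Q)$.

At grid times, $X$ and $XX^\top-Q$ are martingales. They are uniformly integrable by the fourth-moment bound. Thus $B$ is a martingale with covariation $Q$ in the filtration generated by $(B,Q)$. All difference quotients of $Q$ lie in $\mathcal C$, so $Q_t'\in\mathcal C$ almost everywhere. In particular, $B$ is a Brownian coupling. Exactly one $B_1^r$ exceeds $a$, because $\mathbb P(B_1^r=a)=0$.

Taking conditional expectations gives $\sum_rU_t^r=1$. By Eq. (1), the vector $d_t=(I(U_t^r))_{r\le3}$ satisfies $d_t^\top Q_t'd_t=0$ almost everywhere. Define the closed cone

$$\mathcal Z=\{d:\ d^\top Cd=0\text{ for some }C\in\mathcal C\}.$$

By continuity, almost surely $d_t\in\mathcal Z$ for all $t<1$. Condition (i) says that $\mathcal Z$ contains every triangle.

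**(iii)$\Rightarrow$(i): every triangle occurs.** The matrix $Q_t'$ is the Gram matrix of unit vectors $e_r$ with $\sum_rd_re_r=0$. The law of cosines and the strict part of Lemma 1(b) give

$$(Q_t')_{12}=\frac{d_3^2-d_1^2-d_2^2}{2d_1d_2}\in(-1,1).$$

In the time $\tau$, the pair $(U^1,U^2)$ is therefore a diffusion on the open simplex with smooth, positive definite covariance. Such a diffusion visits every open subset of a connected domain with positive probability. This is the support theorem of Stroock & Varadhan (1972), localized to a compact neighborhood of a path. Since $\mathcal Z$ is closed, it contains $(I(u_1),I(u_2),I(u_3))$ for every $u$ in the open simplex.

Now take $d_1\ge d_2\ge d_3>0$ with $d_1<d_2+d_3$. For $0<\lambda\le I(1/2)/d_2$, choose $u_2,u_3\in(0,1/2]$ with $I(u_k)=\lambda d_k$. The function $F(\lambda)=I(u_2+u_3)/\lambda$ is continuous. At the largest $\lambda$ we have $u_2=1/2$, so $F<d_2\le d_1$.

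As $u\to0$, $I(u)\sim u\sqrt{2\log(1/u)}$. As $\lambda\to0$, it follows that $\log u_2$, $\log u_3$, and $\log(u_2+u_3)$ are all asymptotic to $\log\lambda$. Hence $I(u_2+u_3)\sim I(u_2)+I(u_3)$, and $F\to d_2+d_3>d_1$.

Some interior $\lambda$ therefore has $F(\lambda)=d_1$. Setting $u_1=1-u_2-u_3$ shows that $d\in\mathcal Z$. Degenerate triangles follow by closure.

**The examples.** By Khinchin's representation, a symmetric unimodal variable is an independent random multiple of a uniform variable on $[-1,1]$. Multiply a uniform point of the unit sphere in $\mathbb R^3$ by the same factor. By Archimedes' theorem, every unit projection of this vector has law $\mu$. Its projections onto the three side directions of a triangle give the required coupling.

The weights $(1,1,0)$ force $\mu$ to be symmetric. If $\mu$ is purely atomic, choose a triangle $d$ outside the countably many planes $d\cdot x=0$, where $x$ ranges over nonzero triples of atoms. Cancellation would force all three scores to vanish, contradicting unit variance. □

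### A.5 A PLANAR COUPLING AND THE FEEDBACK CHANNEL

The channel requires a coupling that is a function of one planar Brownian motion. We close the polygons of Lemma 1(b) using the conformal barycenter (Douady & Earle, 1986; Kapovich & Millson, 1995).

**Lemma 3.** *Let $s_1,\dots,s_K\in(0,1)$ have integer sum $\ell$, and let $Y$ be a standard planar Brownian motion. There are progressively measurable unit vectors $e_t^r$, depending only on $Y$, such that $B^r=\int e^r\cdot dY$ almost surely satisfies $B_1^r>\Phi^{-1}(1-s_r)$ for exactly $\ell$ indices.*

*Proof.* For $K=2$, use two constant opposite vectors. For $K\ge3$, let $\mathcal D$ be the open set of positive weight vectors in which every weight is less than half the total. Fix distinct points $\zeta_r$ on the unit circle. On the open unit disc, define

$$F_d(w)=\sum_rd_r\log\frac{|\zeta_r-w|^2}{1-|w|^2}.$$

For $d\in\mathcal D$, this function tends to infinity at the boundary. That is clear away from the points $\zeta_r$. Near $\zeta_r$, it is at least $(\sum_kd_k-2d_r)\log\frac1{1-|w|}-O(1)$.

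Each logarithm is a Busemann function for the hyperbolic metric. It has unit gradient $n_r$ and Hessian $\mathrm{Id}-n_r\otimes n_r$. A geodesic has only two endpoints, so the $n_r$ are not all parallel. Thus $F_d$ has positive definite Hessian and a unique minimizer, which is smooth in $d$ by the implicit function theorem. The directions of the gradients at this minimizer are smooth unit vectors $e_r(d)$ with $\sum_rd_re_r(d)=0$.

Define $U^r$ by Eq. (1) with threshold $\Phi^{-1}(1-s_r)$, and solve

$$dB^r=e_r\big(I(U^1),\dots,I(U^K)\big)\cdot dY.$$

By Lemma 1(b), the coefficients are smooth near the surface $\sum_rU^r=\ell$ in $[0,1)\times\mathbb R^K$. A local strong solution exists, and Eq. (1) shows that it stays on this surface.

The part of the surface with $t\le1-\eta$ and $|B|\le M$ is compact. Also $\langle B^r\rangle_t=t$, which excludes explosion. The solution therefore extends to $[0,1)$ and has a limit at $t=1$. Letting $t\uparrow1$ in $\sum_rU_t^r=\ell$ proves the claim. □

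*Proof of Theorem 4.* Let $P_0$ be planar Wiener measure and put $M=\int X^r\cdot dY$. The energy is bounded, so Girsanov's theorem shows that the output law $P_r$ has density $\exp(M_1-\langle M\rangle_1/2)$ with respect to $P_0$.

*Necessity.* Adjoin an independent standard normal $Z$ and set

$$G=\frac{M_1+\sqrt{\mathcal E_r-\langle M\rangle_1}\,Z}{\sqrt{\mathcal E_r}}.$$

Integrating out $Z$ and using the exponential martingales of $M$ gives $\mathbb E_0e^{\lambda G}=e^{\lambda^2/2}$. So $G$ is standard normal.

The measure with density $\exp(\sqrt{\mathcal E_r}\,G-\mathcal E_r/2)$ has $Y$-marginal $P_r$. Let $A_r$ be the event that message $r$ is listed. The Neyman–Pearson lemma gives

$$1-\varepsilon_r\le P_r(A_r)\le\Phi\big(\Phi^{-1}(P_0(A_r))+\sqrt{\mathcal E_r}\big).$$

Since $\sum_rP_0(A_r)\le\ell$, Eq. (6) follows.

*Sufficiency.* Increase the summands in Eq. (6) to numbers $s_r\in(0,1)$ with sum exactly $\ell$. Take the vectors of Lemma 3 and transmit $X_t^r=\sqrt{\mathcal E_r}\,e_t^r$. List the messages with $B_1^r>\Phi^{-1}(1-s_r)$.

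The list has size $\ell$ almost surely under $P_0$, and hence under every $P_r$. Under $P_r$, the variable $B_1^r$ has law $\mathcal N(\sqrt{\mathcal E_r},1)$. Message $r$ is therefore listed with probability $\Phi(\Phi^{-1}(s_r)+\sqrt{\mathcal E_r})\ge1-\varepsilon_r$. □

### A.6 MINIMAX REGRET AND THE GAP IDENTITY

*Proof of Theorem 5.* Let $\psi(z)=z\Phi(z)+\varphi(z)$. We use the bound of Lai & Robbins (1976) as a potential:

$$H(t,x)=\min_a\Big\{a+\sqrt{1-t}\sum_r\psi\Big(\frac{x_r-a}{\sqrt{1-t}}\Big)\Big\}.$$

The unique minimizer solves $\sum_r\Phi(z_r)=1$, where $z_r=(x_r-a)/\sqrt{1-t}$. It is smooth in $(t,x)$. Put $p_r=\Phi(z_r)$ and $d_r=\varphi(z_r)/\sqrt{1-t}$. Implicit differentiation gives

$$\nabla H=p,\qquad\nabla^2H=\mathrm{diag}(d)-\frac{dd^\top}{\sum_rd_r},\qquad\partial_tH=-\frac12\sum_rd_r.$$

Also $H(0,0)=K\,I(1/K)$, and $H(t,x)\to\max_rx_r$ uniformly as $t\uparrow1$.

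For any Brownian coupling, the Kunita–Watanabe inequality gives $d\langle B\rangle_t=C_t\,dt$, where $C_t$ is positive semidefinite with unit diagonal. Itô's formula then yields

$$\max_rB_1^r-\int_0^1p_t\cdot dB_t=K\,I(1/K)-\frac12\int_0^1\frac{d_t^\top C_td_t}{\sum_rd_{t,r}}\,dt. \tag{9}$$

The vector $p_t$ is a probability vector and the last integrand is nonnegative. This proves the upper bound.

Every strategy has expected gain zero, so its expected regret is $\mathbb E\max_rB_1^r$. For the coupling of Corollary 1(ii), this equals $K\,I(1/K)$. □
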